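# Sequential Learning from Logarithmically Many Users: Minimax Rates for Ranking Losses That Are Convex Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many users are needed to train a Recommender System whose expected ranking loss is convex, while the losses of individual users may not be. The guarantee of Burashnikova, Maximov and Amini (2019) for this problem contains a term proportional to the smoothness of the loss, and so does the sharper guarantee of accelerated stochastic gradient descent. We propose a sequential strategy that removes this term. For weights of dimension $d$, gradient variance $\sigma^2$ and initial distance $D$ to a minimizer, its expected excess loss is $O(\sigma D\log(2d)/\sqrt N)$ as soon as the number $N$ of users is logarithmic in $d$. Furthermore, we prove a lower bound valid for every learner. Together, the two results show that, for smoothness $\beta$, the minimax excess loss is
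$$\min\Big\{\beta D^2,\ \frac{\sigma D\,d^{1/(2N)}}{\sqrt N}\Big\}$$
for all values of the parameters, up to powers of $\log(2d)$. The results are statistical, and the strategy is not computationally efficient.

## 1 Introduction

Recommender Systems (RS) trained on clicks receive their data one user at a time. Each user supplies a pairwise ranking loss, which the system may evaluate at as many weight vectors as it wishes. New users, on the other hand, cannot be produced at will. It is therefore natural to ask how small the expected ranking loss can be made after $N$ of them.

Burashnikova et al. (2019) studied this question for their algorithm SAROS, which makes one gradient step per block of consecutive items. Suppose that each user has between $b$ and $B$ blocks, that the pairwise losses are $\gamma$-smooth, and that the expected loss is convex and $\beta$-smooth. Their main theorem states an excess loss of at most
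$$\frac{\beta BD^2}{N}+2D\sqrt{\frac{B(\sigma^2+3\gamma^2/b)}{N}}.\tag{1}$$
Under the same hypotheses, the accelerated method of Lan (2012) reaches
$$O\Big(\frac{\beta D^2}{N^2}+\frac{\sigma D}{\sqrt N}\Big).\tag{2}$$
In both bounds the first term remains large for a sharply curved loss, even if the users are almost identical. One would like to remove it by making many updates per user. The obstacle is that the weights then depend on that user, whose gradients are only known to be accurate at weights chosen in advance.

In this paper, we propose a SEquential REfinement of Priors (called SEREP), which processes the users group by group and passes a distribution over weights from each group to the next. Each group divides by a fixed factor our bound on the Kullback–Leibler divergence from a distribution of good weights to the current one. The bound starts at $d$, so $O(\log d)$ groups bring it below a constant, whatever the curvature. With fewer users the excess loss grows by a factor $d^{1/(2N)}$, and we prove that this exponent is exact.

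Section 2 reviews earlier results. Section 3 presents the learning problem and the algorithm. Section 4 states the two theorems, and Section 5 lists the questions that remain. All proofs are in the Appendix.

## 2 Related work

Two families of methods apply to our problem. The first is stochastic approximation. The analysis of SAROS builds on Ghadimi and Lan (2013), and was extended to momentum updates by Burashnikova et al. (2020). Similar user-by-user updates are studied in sequential federated learning (Li and Lyu 2023). Under our hypotheses, the best worst-case guarantee that we know in this family is (2). Instance-dependent guarantees have also been obtained for smooth, strongly convex expected losses under a regularity condition on the noise (Jiang and Pananjady 2026).

The second family minimizes an empirical loss. Without regularization it may need a number of samples linear in $d$ (Feldman 2016; Burla and Livni 2026). With regularization it is stable when every individual loss is convex (Shalev-Shwartz et al. 2009). The work closest to ours is that of Foster et al. (2019). For individually convex losses, they reach gradient norm $\varepsilon$ from $O(\sigma^2\varepsilon^{-2}\log^3(\beta D/\varepsilon))$ samples. When only the expected loss is convex, their bound has an additional term $\sqrt{\beta D/\varepsilon}$, and they ask whether individual convexity can be dispensed with. This hypothesis fails for the bilinear scores used in RS (Rendle et al. 2009).

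Several of our tools come from other areas. Comparing two noisy gradient processes through the chain rule for the divergence is standard in generalization theory (Pensia et al. 2018; Negrea et al. 2019). Priors learned on earlier parts of the data appear in PAC-Bayesian analysis (Ambroladze et al. 2007), also in recursive form (Wu et al. 2024). Our multiplicative update is the Prod rule of Cesa-Bianchi et al. (2007), and we absorb its second-order term by strong convexity, as in van Erven and Koolen (2016). Trading excess loss against information is in the spirit of Russo and Van Roy (2016). The lower bound is built around the chain quadratic of Nesterov (2004).

Our approach differs from these works in using convexity of the expected loss to make the divergence decrease geometrically from one group to the next. To our knowledge, both this contraction and the resulting rate $d^{1/(2N)}$ are new.

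## 3 Problem Setting and Framework

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences, and
$$\Lambda=\lceil\ln(8d)\rceil\ge3.$$

### 3.1 Learning Objective

Users $u\in[N]$ are drawn independently from an unknown distribution, together with their sets $\mathcal I_u^+$ and $\mathcal I_u^-$ of preferred and non-preferred items. For weights $\omega\in\mathbb R^d$, the loss of a user and the expected loss are
$$\widehat{\mathcal L}_u(\omega)=\frac1{|\mathcal I_u^+||\mathcal I_u^-|}\sum_{i\in\mathcal I_u^+}\sum_{i'\in\mathcal I_u^-}\ell_{u,i,i'}(\omega),\qquad \mathcal L(\omega)=\mathbb E\,\widehat{\mathcal L}_u(\omega).$$
One may instead take for $\widehat{\mathcal L}_u$ the average of the user's block losses. The results are unchanged, with $\sigma^2$ below denoting the gradient variance of that average.

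A *learner* is any randomized measurable rule that sees the $N$ users, including their entire loss functions, and returns a vector $\widehat\omega$. It knows the constants $\beta,\gamma,\sigma,D$. The initial weights are placed at the origin.

### 3.2 Algorithm SEREP

The algorithm takes a number of rounds $J\in[N]$, a level $\delta\in(0,1)$, a radius $R$, and a quadratic regularizer $\psi$ with Hessian $\mu I$, $\mu>0$. It aims at minimizing $\Phi=\mathcal L+\psi$ over $\mathcal W=\{\omega:\|\omega\|\le R\}$. On this ball, $\|\nabla\Phi\|$ is bounded by $G=\beta(R+D)+\max_{\mathcal W}\|\nabla\psi\|$. Set
$$n=\lfloor N/J\rfloor,\qquad r=(2d/\delta^2)^{1/J},\qquad \tau_j=\frac{nd}{2\sigma^2r^j}.$$
Round $j$ has $T=T_j$ steps, where $T_j$ is any integer large enough that
$$h=\sqrt{d\tau_j/T_j}\le\frac1{2\max\{G,\mu R\}}.$$

**Signals.** A gradient $g\in\mathbb R^d$ acts on the weights only through a random signal $s\in\{\pm e_1,\dots,\pm e_d\}$ with law
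$$P_g(\pm e_i)=\frac{1\pm h\,\mathrm{clip}(g_i)}{2d},$$
where $\mathrm{clip}$ is the projection onto $[-G,G]$. A *run driven by a vector field* $g(\cdot)$ draws $s_t\sim P_{g(\omega_t)}$ for $t=1,\dots,T$. Its points $\omega_t$ and its output $\bar\omega$ are defined as follows.

**First round.** Starting from $\omega_1=0$,
$$\omega_{t+1}=\mathrm{Proj}_{\mathcal W}\Big(\omega_t-\frac{2}{\mu(t+1)}\,\frac dh\,s_t\Big),\qquad \bar\omega=\frac2{T(T+1)}\sum_{t=1}^Tt\,\omega_t.\tag{3}$$

**Round $j\ge2$.** Starting from the finitely supported distribution $w_1=\pi_{j-1}$ left by the previous round,
$$\omega_t=\sum_vw_t(v)\,v,\qquad w_{t+1}(v)=w_t(v)\Big(1-\frac{\mu h}2\langle s_t,v-\omega_t\rangle\Big),\qquad\bar\omega=\frac1T\sum_{t=1}^T\omega_t.\tag{4}$$
The multipliers lie in $[1/2,3/2]$ and have mean one under $w_t$. Hence every $w_t$ is a probability distribution with the same support.

> **Algorithm SEREP: SEquential REfinement of Priors**
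>
> **Input:** a sequence of $N$ users, and $J,\delta,R,\psi$.
>
> **For** $j=1,\dots,J$:
>
> 1. Take the next $n$ users and set $g_j=\nabla\psi+\frac1n\sum_u\nabla\widehat{\mathcal L}_u$.
> 2. Let $\pi_j$ be the law of $\bar\omega$ in a run of round $j$ driven by $g_j$, the users being held fixed.
> 3. Discard these users.
>
> **Return:** $\widehat\omega\sim\pi_J$.

Step 2 keeps the whole law of the output, and not a single draw from it. This law can be computed by enumerating the $(2d)^{T_j}$ sequences of signals. The smoothness $\beta$ is used only to choose $T_j$ and the clipping level.

## 4 Analysis

We work under the hypotheses of the convex statement of Burashnikova et al. (2019).

**Assumption 1.** For some $\gamma\ge\beta>0$ and $\sigma,D>0$:

1. each $\ell_{u,i,i'}$ is non-negative, twice continuously differentiable and $\gamma$-smooth;
2. $\mathcal L$ is convex and $\beta$-smooth, and has a minimizer $\omega_*$ with $\|\omega_*\|\le D$;
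3. for every fixed $\omega$, $\ \mathbb E\nabla\widehat{\mathcal L}_u(\omega)=\nabla\mathcal L(\omega)$ and $\mathbb E\|\nabla\widehat{\mathcal L}_u(\omega)-\nabla\mathcal L(\omega)\|^2\le\sigma^2$.

Our main result uses only items 2 and 3, and needs no bound on the number of blocks.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $J\in[N]$ and $\delta\in(0,1)$, SEREP with $R=D$ and a suitable $\psi=\frac\mu2\|\cdot\|^2$ satisfies, with probability at least $1-\delta$,*
$$\mathcal L(\widehat\omega)-\mathcal L(\omega_*)\le6J\Big(\frac{2d}{\delta^2}\Big)^{1/(2J)}\frac{\sigma D}{\sqrt{\delta N}}.$$

*(b) If $N\ge2\Lambda$, selecting among several outputs of SEREP on held-out users gives*
$$\mathbb E\,\mathcal L(\widehat\omega)-\mathcal L(\omega_*)\le C\,\frac{\sigma D\Lambda}{\sqrt N}.$$

*(c) Let $K=1+\lceil\log_2\max\{1,\beta D\sqrt N/\sigma\}\rceil$ and $\Lambda'=\lceil\ln(200dK^2)\rceil$. If $N\ge K\Lambda'$, then $K$ successive calls to SEREP give, with probability at least $9/10$,*
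$$\|\nabla\mathcal L(\widehat\omega)\|\le C\,\frac{\sigma K^2\Lambda'}{\sqrt N}.$$

By part (b), an expected excess loss $\varepsilon$ is reached with
$$O\Big(\Lambda+\frac{\Lambda^2\sigma^2D^2}{\varepsilon^2}\Big)\ \text{ users, against }\ O\Big(\sqrt{\frac{\beta D^2}\varepsilon}+\frac{\sigma^2D^2}{\varepsilon^2}\Big)\ \text{ for (2).}$$
None of $\beta,\gamma,b,B$ appears in the first bound. Part (b) improves on (2) when $\beta D/\sigma\gg\Lambda N^{3/2}$, by a factor that grows linearly in $\beta$. In the other regime it is within a factor $O(\Lambda)$ of (2), and the learner can choose the better method in advance. Part (c) shows that the logarithmic dependence on smoothness found by Foster et al. (2019) is attainable without individual convexity, at the price of factors logarithmic in $d$.

The second theorem shows that the factor $d^{1/(2N)}$, obtained in (a) for $J=N$, is necessary. Let
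$$\mathcal R=\min\Big\{\beta D^2,\ \frac{\sigma D\,d^{1/(2N)}}{\sqrt N}\Big\}.$$

**Theorem 2.** *For all $N,d\ge1$, $\gamma\ge\beta>0$ and $\sigma,D>0$, and for every learner, there is a problem satisfying Assumption 1 on which, with probability at least $1/5$,*
$$\mathcal L(\widehat\omega)-\mathcal L(\omega_*)\ge\frac{c\,\mathcal R}{\Lambda^3}\qquad\text{and}\qquad\|\nabla\mathcal L(\widehat\omega)\|\ge\frac{c\,\mathcal R}{\Lambda^3D}.$$

The origin has excess loss at most $\beta D^2/2$. Combining this fact with Theorem 1(a) for $J=\min\{N,\Lambda\}$, we find that the best excess loss that can be guaranteed with probability $9/10$ lies between $c\mathcal R/\Lambda^3$ and $C\Lambda\mathcal R$. For large $\beta$, and up to logarithms, the cost of the dimension is thus $\sqrt d$ with one user, $d^{1/4}$ with two, and $d^{1/6}$ with three.

Theorem 2 concerns the class defined by Assumption 1, and not the logistic loss in particular. In the hard problems all pairs of a user carry the same loss, so the theorem holds for any prescribed number of blocks.

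## 5 Conclusion

We have made two contributions. First, we gave a sequential strategy whose excess loss does not depend on curvature, under convexity of the expected loss alone. Second, we showed that the resulting rate is minimax optimal up to powers of $\log(2d)$, for every number of users and every dimension.

The exact power of the logarithm remains open. So does the existence of a polynomial-time method with the guarantee of Theorem 1(b), since SEREP manipulates distributions of exponential size. Our analysis does not cover non-convex expected losses.

## Appendix A Proofs

### A.1 The upper bound

The proof compares each round with an ideal round that starts in the same way but is driven by the exact gradient. Table 1 collects the notation.

| Symbol | Meaning | Depends on groups |
|---|---|---|
| $g_j$ | empirical gradient of $\Phi$ in round $j$ | $j$ |
| $\pi_j$ | law of $\bar\omega$ in round $j$ driven by $g_j$ | $1,\dots,j$ |
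| $\rho_j$ | law of $\bar\omega$ in round $j$ driven by $\nabla\Phi$ | $1,\dots,j-1$ |

*Table 1: Real and ideal rounds. For $j\ge2$, both start from $w_1=\pi_{j-1}$.*

Every signal has probability at least $1/(4d)$, so $\rho_j$ and $\pi_j$ have the same finite support. We begin with two lemmas.

**Lemma 1.** *For every $j\in[J]$, $\ \mathbb E\,\mathrm{KL}(\rho_j\|\pi_j)\le d\,r^{-j}$.*

**Proof.** Let $\|g\|\le G$ and $g'\in\mathbb R^d$. Since the Kullback–Leibler divergence is at most the $\chi^2$ divergence,
$$\mathrm{KL}(P_g\|P_{g'})\le\sum_{i=1}^d2\cdot4d\,\Big(\frac{h(g_i-\mathrm{clip}(g_i'))}{2d}\Big)^2\le\frac{2h^2}d\|g-g'\|^2.$$
Fix the first $j-1$ groups. The point $\omega_t$ is then the same function of $s_1,\dots,s_{t-1}$ in both runs, and $\bar\omega$ is the same function of all the signals. The data processing inequality and the chain rule give
$$\mathrm{KL}(\rho_j\|\pi_j)\le\frac{2h^2}d\sum_{t=1}^T\mathbb E_{\rm ideal}\|\nabla\Phi(\omega_t)-g_j(\omega_t)\|^2,$$
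where the expectation is over the signals of the ideal run. This run does not involve group $j$. By Assumption 1, averaging over that group bounds each term of the sum by $\sigma^2/n$. As $Th^2=d\tau_j$, the total is at most $2\tau_j\sigma^2/n=dr^{-j}$. $\square$

**Lemma 2.** *With probability at least $1-\delta$, the output of SEREP satisfies*
$$\Phi(\widehat\omega)-\min_{\mathcal W}\Phi\le\frac{16\sigma^2J^2r}{\mu\delta N}.$$

**Proof.** Write $\Phi(\rho)=\sum_v\rho(v)\Phi(v)$. In an ideal run no clipping occurs, so that, conditionally on the past,
$$\mathbb E\,s_t=\frac hd\nabla\Phi(\omega_t),\qquad\mathbb E\langle s_t,a\rangle^2=\frac{\|a\|^2}d\quad\text{for all }a\in\mathbb R^d.\tag{5}$$

*First round.* Rule (3) is projected stochastic gradient descent with unbiased gradients of norm $d/h$, and we follow Lacoste-Julien et al. (2012). Let $V_t$ be the expected squared distance from $\omega_t$ to the minimizer of $\Phi$ on $\mathcal W$. Expanding the square and using strong convexity,
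$$\mathbb E\,\Phi(\omega_t)-\min_{\mathcal W}\Phi\le\frac\mu4\big((t-1)V_t-(t+1)V_{t+1}\big)+\frac{d^2}{h^2\mu(t+1)}.$$
After multiplication by $t$, the terms in $V_t$ telescope. By convexity,
$$\Phi(\rho_1)-\min_{\mathcal W}\Phi\le\frac{2d^2}{\mu h^2(T+1)}\le\frac{2d}{\mu\tau_1}=\frac{4\sigma^2r}{\mu n}.\tag{6}$$

*Round $j\ge2$.* Fix the earlier groups and a point $v$ in the support of $\pi_{j-1}$. We use (4), (5) and the inequality $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. Conditionally on the past of the ideal run,
$$\mathbb E\ln\frac{w_{t+1}(v)}{w_t(v)}\ge\frac{\mu h^2}{2d}\Big(\langle\nabla\Phi(\omega_t),\omega_t-v\rangle-\frac\mu2\|\omega_t-v\|^2\Big)\ge\frac{\mu h^2}{2d}\big(\Phi(\omega_t)-\Phi(v)\big),$$
where the last step is strong convexity. Summing over $t$, averaging over $v\sim\rho_{j-1}$ and using convexity for $\bar\omega$, we get
$$\frac{\mu\tau_j}2\big(\Phi(\rho_j)-\Phi(\rho_{j-1})\big)\le\mathrm{KL}(\rho_{j-1}\|\pi_{j-1})-\mathbb E_{\rm ideal}\,\mathrm{KL}(\rho_{j-1}\|w_{T+1}).$$
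The last divergence is non-negative. Lemma 1 therefore gives
$$\mathbb E\,\Phi(\rho_j)-\mathbb E\,\Phi(\rho_{j-1})\le\frac{2d\,r^{-(j-1)}}{\mu\tau_j}=\frac{4\sigma^2r}{\mu n}.\tag{7}$$

*Last draw.* Since $n\ge N/(2J)$, (6) and (7) yield
$$\mathbb E\,\Phi(\rho_J)-\min_{\mathcal W}\Phi\le\frac{8\sigma^2J^2r}{\mu N}.$$
By Markov's inequality, a draw from $\rho_J$ violates the claimed bound with probability at most $\delta/2$. By Lemma 1 and the inequalities of Pinsker and Jensen, the expected total variation distance between $\rho_J$ and $\pi_J$ is at most $\sqrt{dr^{-J}/2}=\delta/2$. Adding these two quantities proves the lemma. $\square$

**Proof of Theorem 1.**

*Part (a).* Put $A=16\sigma^2J^2r/(\delta N)$ and $\mu=\sqrt{2A}/D$. Since $\omega_*\in\mathcal W$, on the event of Lemma 2 we have
$$\mathcal L(\widehat\omega)-\mathcal L(\omega_*)\le\frac A\mu+\frac{\mu D^2}2=D\sqrt{2A}\le6J\sqrt r\,\frac{\sigma D}{\sqrt{\delta N}}.$$

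*Part (b).* Let $N'=\lfloor N/2\rfloor\ge\Lambda$ and $\varepsilon_0=10\Lambda\sigma D/\sqrt{N'}$. With $N'$ users and $J=\Lambda\ge3$, the bound in (a) is at most $\varepsilon_0\delta^{-5/6}$. Choose $k_0\ge1$ with $2^{k_0}\varepsilon_0\ge2\beta D^2$. For each $k\in[k_0]$, apply (a) to the first $N'$ users with $\delta=2^{-6k/5}$. Call the output $\omega^k$ and its excess loss $X_k$.

Let $k_*$ be the first index with $X_k\le2^k\varepsilon_0$. It exists because the excess loss is at most $2\beta D^2$ on $\mathcal W$. Moreover $\mathbb P(k_*\ge k)\le2^{-6(k-1)/5}$, so that
$$\mathbb E\,2^{k_*}\le\sum_{k\ge1}2^k2^{-6(k-1)/5}<16.$$

Let $\bar{\mathcal L}$ be the average loss of $N'$ other users. We return $\omega^{\hat k}$, where $\hat k$ minimizes $\bar{\mathcal L}(\omega^k)+2^k\varepsilon_0$. Define
$$\xi_k=(\bar{\mathcal L}-\mathcal L)(\omega^k)-(\bar{\mathcal L}-\mathcal L)(0),\qquad\Xi=\sum_{k=1}^{k_0}\frac{\xi_k^2}{2^{k+2}\varepsilon_0}.$$
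The segment $[0,\omega^k]$ is independent of the held-out users. Integrating the gradient along it gives $\mathbb E\xi_k^2\le\sigma^2D^2/N'\le\varepsilon_0^2$, whence $\mathbb E\,\Xi\le\varepsilon_0/4$. Also, $|\xi_k|\le2^k\varepsilon_0+\Xi$ for all $k$, by the inequality of arithmetic and geometric means. Since $\hat k$ minimizes $X_k+\xi_k+2^k\varepsilon_0$,
$$X_{\hat k}\le X_{k_*}+\xi_{k_*}+2^{k_*}\varepsilon_0+\Xi\le3\cdot2^{k_*}\varepsilon_0+2\Xi.$$
Thus $\mathbb EX_{\hat k}\le49\varepsilon_0$.

*Part (c).* We use the recursive regularization of Allen-Zhu (2018), as do Foster et al. (2019). Set $\mu_k=2^{k-1}\sigma/(D\sqrt N)$, so that $\mu_K\ge\beta$, and set $z_1=0$. For $k\in[K]$, let $z_{k+1}$ be the output of SEREP on $\lfloor N/K\rfloor$ new users, with
$$\psi_k=\sum_{j\le k}\frac{\mu_j}2\|\cdot-z_j\|^2,\qquad R=2kD,\qquad J=\Lambda',\qquad\delta=\frac1{10K}.$$
Let $x_k$ minimize $\mathcal L+\psi_k$ over $\mathbb R^d$. It is the image of a convex combination of $z_1,\dots,z_k$ by a proximal map of $\mathcal L$. This map is non-expansive and fixes $\omega_*$, and $\|z_j\|\le2(j-1)D$. Hence $\|x_k\|\le2kD$, so $x_k$ is feasible in call $k$.

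Here $r\le e$. By Lemma 2, strong convexity and a union bound, with probability at least $9/10$,
$$\|z_{k+1}-x_k\|\le\eta/\mu_k\quad\text{for all }k\in[K],\qquad\text{where }\eta=C\sigma K\Lambda'/\sqrt N.$$
Next, $x_{k+1}$ is the image of $z_{k+1}$ by a proximal map of $\mathcal L+\psi_k$, which fixes $x_k$. Hence $\|x_{k+1}-x_k\|\le\eta/\mu_k$ and $\|x_K-x_k\|\le2\eta/\mu_k$. It follows that $\|x_K-z_k\|\le6\eta/\mu_k$ for $2\le k\le K$, and that $\|x_K-z_1\|\le2D+2\eta/\mu_1$. As $\nabla\mathcal L(x_K)=-\sum_{k\le K}\mu_k(x_K-z_k)$, the output $\widehat\omega=z_{K+1}$ satisfies
$$\|\nabla\mathcal L(\widehat\omega)\|\le2\mu_1D+6K\eta+\frac{\beta\eta}{\mu_K}\le\frac{2\sigma}{\sqrt N}+7K\eta.\qquad\square$$

### A.2 The lower bound

The hard problem hides a vector of signs. A typical user reveals all of them except a random fraction $1/q$. With $q^N$ signs, one is likely to be missed by all $N$ users, and we arrange that each sign has a large effect on the minimizer.

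The letters $T,\mu,R,A,x$ are redefined in this subsection. Fix an integer $q\ge2$ and put
$$m=q^N,\qquad T=2\lceil\log_2m\rceil.$$
For $\theta\in\{\pm1\}^m$ and $E\subseteq[m]$, let $\Theta(\theta,E)$ be the set of sign vectors that agree with $\theta$ outside $E$. The symbol $\mathbb E_E$ refers to a random set containing each index independently with probability $1/q$.

**Lemma 3.** *There is an integer $M\le Cm\ln q$ such that, for every $t\in[T]$, there are unit vectors $a_t(\theta)\in\mathbb R^M$ with the following properties, where $\varrho_t=\|a_t(\theta')-a_t(\theta)\|$.*

*(i) If $\theta,\theta'$ differ in $\Delta$ coordinates, then $\varrho_t^2$ is within a factor $1.05$ of $2(1-e^{-2^t\Delta/m})$.*

*(ii) For every $\theta$ and $x\in\mathbb R^M$ there is $Z=Z(E)\ge0$, with $\mathbb E_EZ^2\le2\|x\|^2/q$, such that*
$$\big|\langle a_t(\theta'),x\rangle-(1-\varrho_t^2/2)\langle a_t(\theta),x\rangle\big|\le\varrho_tZ\qquad\text{for all }\theta'\in\Theta(\theta,E).$$

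**Proof.** Take unit vectors $\phi_{+1},\phi_{-1}\in\mathbb R^2$ with inner product $e^{-2^t/m}$, and let $v(\theta)=\phi_{\theta_1}\otimes\dots\otimes\phi_{\theta_m}$. Then $\langle v(\theta),v(\theta')\rangle=e^{-2^t\Delta/m}$.

A *configuration* consists of a vector $\theta$, a partition $E_1,\dots,E_q$ of $[m]$ with empty parts allowed, and vectors $\theta^i\in\Theta(\theta,E_i)$. There are $(4q)^m$ configurations. Each defines a subspace $\mathrm{span}\{v(\theta),v(\theta^1),\dots,v(\theta^q)\}$ of dimension at most $2m$.

The singular values of an $M\times k$ matrix with independent $\mathcal N(0,1/M)$ entries lie within $(\sqrt k+s)/\sqrt M$ of one, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001). By a union bound, some matrix $A$ with $M=\lceil Cm\ln q\rceil$ rows satisfies
$$0.99\|p\|\le\|Ap\|\le1.01\|p\|$$
on all these subspaces. Set $a_t(\theta)=Av(\theta)/\|Av(\theta)\|$.

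For (i), note that every pair $\theta,\theta'$ occurs in a configuration, and that non-zero vectors satisfy
$$\|p-p'\|^2\ge\|p\|\|p'\|\,\Big\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\Big\|^2.$$
Write $v=v(\theta)$ and $v'=v(\theta')$. Apply the inequality first to $Av,Av'$, and then to $v/\|Av\|,v'/\|Av'\|$. It follows that $\varrho_t$ is within a factor $1.01/0.99$ of $\|v-v'\|$, which gives (i).

For (ii), fix $\theta$. For $\theta'\ne\theta$, let $n(\theta')$ be the normalized component of $v(\theta')$ orthogonal to $v(\theta)$. Define $\hat n(\theta')$ in the same way from $a_t(\theta')$ and $a_t(\theta)$.

Consider a configuration, omitting the indices with $\theta^i=\theta$. The vector $n(\theta^i)$ is the tensor product of a vector orthogonal to $\bigotimes_{l\in E_i}\phi_{\theta_l}$ with $\bigotimes_{l\notin E_i}\phi_{\theta_l}$. Hence the vectors $n(\theta^i)$ are orthonormal. Let $P$ be the projection onto the orthogonal complement of $Av(\theta)$. Then $\hat n(\theta^i)=PAn(\theta^i)/\|PAn(\theta^i)\|$, and
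$$\|PAn(\theta^i)\|=\min_\lambda\|A(n(\theta^i)-\lambda v(\theta))\|\ge0.99.$$
The matrix with columns $\hat n(\theta^i)$ thus has norm at most $1.01/0.99$, so $\sum_i\langle\hat n(\theta^i),x\rangle^2\le2\|x\|^2$.

Let $Z(E)$ be the maximum of $|\langle\hat n(\theta'),x\rangle|$ over $\theta'\in\Theta(\theta,E)\setminus\{\theta\}$, with $Z(\varnothing)=0$. We have shown that $\sum_iZ(E_i)^2\le2\|x\|^2$ for every partition. Assigning the indices to the parts uniformly and independently gives $\mathbb E_EZ^2\le2\|x\|^2/q$. Finally, $a_t(\theta')=(1-\varrho_t^2/2)a_t(\theta)+s\,\hat n(\theta')$ with $0\le s\le\varrho_t$, which proves (ii). $\square$

We now build the links of the chain. Fix $t<T$ and a symmetric $2\times2$ matrix $S$ with $\|S-I\|\le1/10$. For $x=(x_t,x_{t+1})\in\mathbb R^{2M}$, define the isometry $U_\theta:\mathbb R^2\to\mathbb R^{2M}$ by
$$U_\theta^\top x=\big(\langle a_t(\theta),x_t\rangle,\ \langle a_{t+1}(\theta),x_{t+1}\rangle\big)^\top,$$
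and set
$$Q_{\theta,E}(x)=\max_{\theta'\in\Theta(\theta,E)}\tfrac12x^\top U_{\theta'}SU_{\theta'}^\top x,\qquad H^{t,S}_{\theta,E}(x)=\min_p\Big\{Q_{\theta,E}(p)+\tfrac12\|x-p\|^2\Big\}.$$
Thus $H$ is the Moreau envelope of the convex function $Q$. It is $1$-smooth, and $\nabla H(p+g)=g$ whenever $g\in\partial Q(p)$. Both $H$ and $\nabla H$ vanish at the origin.

**Lemma 4.** *For all $\theta$ and $x$, $\ \mathbb E_E\|\nabla H^{t,S}_{\theta,E}(x)-\nabla H^{t,S}_{\theta,\varnothing}(x)\|^2\le C\|x\|^2/q$.*

**Proof.** Write $x=p+g$ with $g=U_\theta Sy$ and $y=U_\theta^\top p$. The point $p=(I+U_\theta SU_\theta^\top)^{-1}x$ does not depend on $E$. It satisfies $\|p\|\le\|x\|$, and $g=\nabla H^{t,S}_{\theta,\varnothing}(x)$.

Let $\theta'$ attain the maximum in $Q_{\theta,E}(p)$, and put $y'=U_{\theta'}^\top p$ and $g'=U_{\theta'}Sy'\in\partial Q_{\theta,E}(p)$. Since $\nabla H^{t,S}_{\theta,E}(p+g')=g'$, smoothness gives
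$$\|\nabla H^{t,S}_{\theta,E}(x)-g\|\le2\|g'-g\|.\tag{8}$$

Let $\varrho=\max\{\varrho_t,\varrho_{t+1}\}$ and $\Gamma=\frac12\mathrm{diag}(\varrho_t^2,\varrho_{t+1}^2)$. Lemma 3(ii), applied to the two blocks of $p$, yields
$$y'=(I-\Gamma)y+\zeta,\qquad\|\zeta\|\le\varrho Z,\qquad\mathbb E_EZ^2\le2\|x\|^2/q.$$
By Lemma 3(i), $\varrho^2\le2.1$ and both entries of $\Gamma$ lie in $[\varrho^2/4.42,\ \varrho^2/2]$. Therefore $\|I-\Gamma\|\le1$ and $I-(I-\Gamma)^2\succeq\frac{\varrho^2}5I$. Consequently,
$$S-(I-\Gamma)S(I-\Gamma)\succeq\Big(\frac{\varrho^2}5-2\|\Gamma\|\|S-I\|\Big)I\succeq\frac{\varrho^2}{10}I.$$
By maximality, $y^\top Sy\le y'^\top Sy'$. Expanding the right-hand side gives
$$\tfrac1{10}\varrho^2\|y\|^2\le2.2\,\varrho\|y\|Z+2.31\,Z^2,$$
so $\varrho\|y\|\le24Z$. As $\|U_{\theta'}-U_\theta\|=\varrho$,
$$\|g'-g\|\le1.1\big(\|y'-y\|+\varrho\|y\|\big)\le1.1\big(\tfrac12\varrho^2\|y\|+\varrho Z+\varrho\|y\|\big)\le CZ.$$
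Together with (8), this proves the lemma. $\square$

**Proof of Theorem 2.**

*Step 1: the chain.* Let $\mu=1/(4T^2)$ and $S_1=I+\frac1{20}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Let $\theta^E$ be $\theta$ with its entries in $E$ replaced by $+1$. For $x=(x_1,\dots,x_T)\in\mathbb R^{TM}$, define
$$f_{\theta,E}(x)=\tfrac12\|x_1-a_1(\theta^E)\|^2+84\sum_{t<T}\big(H^{t,S_1}_{\theta,E}-H^{t,I}_{\theta,E}\big)(x_t,x_{t+1})+\tfrac\mu2\|x\|^2.$$
This function does not depend on the entries of $\theta$ in $E$. It is $C$-smooth, because each block occurs in at most two links. At the origin its value is $1/2$ and its gradient has norm one. By Lemma 3(i), $\mathbb E_E\|a_1(\theta^E)-a_1(\theta)\|^2\le4.2/q$. Lemma 4 then gives
$$\mathbb E_E\|\nabla f_{\theta,E}(x)-\nabla f_{\theta,\varnothing}(x)\|^2\le C(1+\|x\|^2)/q.\tag{9}$$

For $E=\varnothing$, the envelope is the quadratic with Hessian $U_\theta S(I+S)^{-1}U_\theta^\top$. Since $\frac{11}{21}-\frac12=\frac1{42}$, writing $y_t=\langle a_t(\theta),x_t\rangle$ we obtain
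$$f_{\theta,\varnothing}(x)=\tfrac12\|x_1-a_1(\theta)\|^2+\tfrac12\sum_{t<T}(y_t-y_{t+1})^2+\tfrac\mu2\|x\|^2.$$
This is a $\mu$-strongly convex quadratic. Its minimizer has blocks $x_t^*(\theta)=y_t^*a_t(\theta)$, where $y^*$ does not depend on $\theta$. Comparison with $y=(1,\dots,1)$ shows that
$$(1-y_1^*)^2+\sum_{t<T}(y_t^*-y_{t+1}^*)^2+\mu\|y^*\|^2\le\mu T.$$
Hence $\|x^*(\theta)\|\le\sqrt T$ and, by the Cauchy–Schwarz inequality, $y_t^*\ge1-\sqrt{\mu T^2}=1/2$ for all $t$.

Suppose that $\theta,\theta'$ differ in one coordinate. For $t\ge T/2$ we have $2^t\ge m$, so $\varrho_t\ge1$ by Lemma 3(i). Therefore
$$\|x^*(\theta)-x^*(\theta')\|^2\ge T/8.\tag{10}$$

*Step 2: a variance bound on the whole space.* Let $R=2\sqrt T$ and $\chi(x)=\chi_0(\|x\|/R)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,2]$ and to zero on $[3,\infty)$. We have $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. On the support of $\chi$, $|f_{\theta,E}|\le CR^2$ and $\|\nabla f_{\theta,E}\|\le CR$. Thus $\chi f_{\theta,E}$ is $C_1$-smooth for an absolute constant $C_1$. Put
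$$\tilde f_{\theta,E}(x)=\chi(x)f_{\theta,E}(x)+(C_1+1)(\|x\|-R)_+^2,\qquad F_\theta=\tilde f_{\theta,\varnothing}.$$
The function $(\|x\|-R)_+^2$ is convex and $2$-smooth, and its Hessian is at least $I$ where $\|x\|\ge2R$. So $F_\theta$ is $\mu$-strongly convex everywhere, and its minimizer is still $x^*(\theta)$.

Integrating (9) along $[0,x]$ gives $\mathbb E_E|f_{\theta,E}(x)-f_{\theta,\varnothing}(x)|^2\le CR^4/q$ for $\|x\|\le3R$. By the product rule,
$$\sup_x\ \mathbb E_E\|\nabla\tilde f_{\theta,E}(x)-\nabla F_\theta(x)\|^2\le CT/q.\tag{11}$$

*Step 3: the users.* Let $\lambda=1/(4N)$. With probability $1-\lambda$ a user is *ordinary*, and has loss $\tilde f_{\theta,E}$ for a fresh random set $E$. Otherwise the loss is
$$F_\theta+\frac{1-\lambda}\lambda\big(F_\theta-\mathbb E_E\tilde f_{\theta,E}\big).$$
The expected loss is exactly $F_\theta$, and every loss is $CN$-smooth. By (11) and Jensen's inequality, the gradient variance is at most $CNT/q$.

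There are finitely many losses and each is bounded below, so adding a common constant makes them non-negative. We then convolve them with a smooth even density supported in the ball of radius $1/2$. This makes them infinitely differentiable, and preserves the smoothness bound, the variance bound and the strong convexity of the mean. It also preserves the minimizer, since $F_\theta$ is quadratic on the ball of radius $R$. We keep the same names for the smoothed functions.

*Step 4: a sign that nobody reveals.* Draw $\theta$ uniformly. For each ordinary user $u$, give the learner the set $E_u$ and the entries of $\theta$ outside $E_u$, which determine the loss. Consider the event that all users are ordinary and $\bigcap_uE_u\ne\varnothing$. It is independent of $\theta$, and its probability is at least
$$\tfrac34\big(1-(1-1/m)^m\big)\ge\tfrac34(1-e^{-1})>\tfrac25.$$
On this event, flipping $\theta$ at the first index of $\bigcap_uE_u$ leaves the data unchanged. By (10), the output $\hat x$ then satisfies $\|\hat x-x^*(\theta)\|^2\ge T/32$ with conditional probability at least $1/2$. For some fixed $\theta$, this inequality therefore holds with probability at least $1/5$. By strong convexity, it implies
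$$F_\theta(\hat x)-\min F_\theta\ge\frac1{256\,T},\qquad\|\nabla F_\theta(\hat x)\|\ge\mu\sqrt{T/32}.\tag{12}$$

*Step 5: scaling.* Replace every loss $f$ by $\omega\mapsto\frac{\nu D^2}Tf(\sqrt T\omega/D)$. The minimizer now has norm at most $D$, the losses are $CN\nu$-smooth, and the variance is at most $CN\nu^2D^2/q$. Assumption 1 therefore holds for
$$\nu=c\min\Big\{\frac\beta N,\ \frac{\sigma\sqrt q}{D\sqrt N}\Big\}.$$
By (12), with probability at least $1/5$ the excess loss is at least $c\nu D^2/T^2$ and the gradient norm is at least $c\nu D/T^2$.

The dimension used is $TM\le C_0m\ln^2m$, for an absolute constant $C_0\ge1$. Any further coordinates are ignored by the losses. Choose
$$q=\big\lfloor(d/(C_0\Lambda^2))^{1/N}\big\rfloor.$$
If $q\ge2$, then $\ln m\le\Lambda$, so that $TM\le d$ and $N\le T\le6\Lambda$. Moreover $\sqrt q\ge c\,d^{1/(2N)}/\Lambda$. Hence $\nu D^2\ge c\mathcal R/\Lambda$, and both claims follow.

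*Step 6: the remaining case.* If $q<2$, then $d^{1/(2N)}\le C\Lambda$, and the classical two-point argument suffices. Let $\nu=\min\{\beta,\sigma/(2D\sqrt N)\}$. Give each user the loss $\frac\nu2(\langle e_1,\omega\rangle-z)^2$, where $z\sim\mathcal N(\pm D,\sigma^2/\nu^2)$ and the sign is the same for all users.

Both problems satisfy Assumption 1. The divergence between the two laws of the data is $2ND^2\nu^2/\sigma^2\le1/2$, so their total variation distance is at most $1/2$. On one of the two problems, $\langle e_1,\widehat\omega\rangle$ is therefore at distance at least $D$ from the mean of $z$ with probability at least $1/4$. The excess loss is then at least $\nu D^2/2\ge c\mathcal R/\Lambda$, and the gradient norm is at least $\nu D\ge c\mathcal R/(\Lambda D)$. $\square$
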